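# How Many Stochastic Trends Can a Structural Break Predictive Regression Carry? A $T^{2/3}$ Threshold for Gaussian Random-Walk Controls under Unrestricted Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of a predictive regression is unpredictable, but it may move future predictors. We determine the cost of this feedback when a stationary predictor, whose coefficient may break, is assessed alongside controls driven by $r$ stochastic trends, where $\log T\ll r\le T/4$. The predictors follow a Gaussian trend-plus-noise model with $o(\sqrt T)$ serially independent stationary directions, and the errors are conditionally Gaussian. The feedback and the coefficients of the controls are unrestricted.

For pure random-walk trends, the minimax rate for the coefficient and for the size of an interior break is $T^{-1/2}+(r/T)^{3/2}$. Root-$T$ estimation is thus possible exactly when $r=O(T^{2/3})$, whereas least squares fails beyond $T^{1/2}$. A detectable interior break of size $j=o(r/T)$ can be dated to within $(1+r^3/T^2)/j^2$ periods and no better. These rates are attained without unit root or cointegration pretests on the controls.

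Idiosyncratic noise in the trending predictors lowers the cost. Suppose that the predictor law is known, the differenced trends have moving-average parameter $\theta>0$, and $r^3/T^2\to\infty$. Then feedback asymptotically removes exactly the last $r\theta^{-2}\log(r^3/T^2)$ observations, provided their share of the sample has a limit below one.

## 1. INTRODUCTION

Shocks to returns move the ratios that are used to forecast returns. This feedback biases least squares (Stambaugh, 1999), and much of the literature on predictive regression is devoted to it; see Campbell and Yogo (2006) and Kostakis et al. (2015). Recent work admits many persistent predictors under sparsity (Mei and Shi, 2024; Gao et al., 2026; Chen et al., 2026), or coefficients that change over time (Tu and Xie, 2023).

Qin, Zhang, Zhang and Zu (2026) combine high dimension and breaks. Their nonstationary predictors load on a diverging number of unit-root factors and contain idiosyncratic noise. They screen predictors and locate breaks without first testing for unit roots or cointegration. Their theory has $o(\sqrt T)$ predictors and errors that are independent of the whole predictor path, and they remark that this independence could be weakened.

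How many trends can such a regression carry, and how long must a regime be? With independent Gaussian errors, least squares inference is exact whenever it can be computed. The real limit therefore comes from feedback.

The closest work on feedback is Mikusheva and Sølvsten (2023). They show that least squares can be inconsistent with many regressors, and they correct it when the feedback is linear and lasts finitely many periods. Gupta and Seo (2023) test for breaks with $p$ regressors when $p^3/T\to0$. For adaptively collected data, Deshpande et al. (2018) construct non-anticipating debiasing weights. Khamaru et al. (2021) prove lower bounds in which an adversary also chooses the law of the design; see also Lin et al. (2023). These results do not give the attainable accuracy for a prescribed trending design under arbitrary feedback.

We give that accuracy for a Gaussian version of the model of Qin et al. It has $r$ trends and $o(\sqrt T)$ serially independent stationary directions, and the coefficients of the controls are unrestricted. There are three contributions.

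First, we find how much information each date carries. As far as rates are concerned, observation $t$ behaves as if its error variance were multiplied by
$$1+\frac{r^3}{T^2}\exp\Big\{-\frac{\theta^2(T-t)}{r}\Big\},\tag{1.1}$$
where $\theta$ measures the idiosyncratic noise in the trends. Our upper and lower bounds agree up to an arbitrarily small relative change in the exponent. They cover coefficient paths of amplitude $o(r/T)$ with any number of breaks.

Second, random-walk trends ($\theta=0$) produce a polynomial barrier. Fully efficient inference is possible when $r=o(T^{2/3})$, and no estimator is root-$T$ consistent when $r\gg T^{2/3}$. When all coefficients may break, a regime therefore needs of order $r^{3/2}$ observations to be estimated at the usual rate. Least squares needs of order $r^2$.

Third, noise in the trends lifts this barrier. For a known predictor law and $r\gg T^{2/3}$, we find the sharp noise level at which root-$T$ inference returns, and the exact power envelope above it.

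Section 2 gives the model and the procedures, Section 3 the theorems, and Section 4 concludes. The paper is theoretical and has no numerical study. Proofs are in the Appendix.

**Notational Conventions.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\nabla$ for the first difference. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change between lines. Limits are taken as $T\to\infty$.

## 2. MODEL AND ESTIMATION

### 2.1 Models

We observe
$$y_{t+1}=\mu+\delta_tz_t+\gamma'x_t+u_{t+1},\qquad t=1,\dots,T.\tag{2.1}$$
The scalar $z_t$ is the predictor under examination. Its coefficient path $(\delta_t)$ is deterministic, with $|\delta_t|\le1$. The parameters $\mu$ and $\gamma$ are unrestricted.

The $p=s+r$ controls are $x_t=H(\psi_t',w_t')'$ for an invertible matrix $H$. Here $\psi_t\in\mathbb R^s$ is stationary, and
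$$w_t=F_t+e_t,\qquad F_t=F_{t-1}+v_t\tag{2.2}$$
collects $r$ noisy trends. We write $\gamma'x_t=\gamma_\psi'\psi_t+\gamma_w'w_t$, and we fix the scale by
$${\rm Cov}(e_t)=\theta I_r,\qquad {\rm Cov}(v_t)=(1-\theta)^2I_r,\qquad 0\le\theta<1 .$$

The factor model of Qin et al. takes this form after rotation by its loading matrix and that matrix's orthogonal complement, when the shocks are isotropic. Then $\psi_t$ holds the cointegrating combinations and the other stationary predictors. The ratio of the idiosyncratic variance to the trend innovation variance is $\theta/(1-\theta)^2$, so strong trends correspond to small $\theta$.

Under Assumption 1 below, the Kalman filter for (2.2) is in steady state. Hence
$$w_t=f_t+\varepsilon_t,\qquad f_{t+1}=f_t+(1-\theta)\varepsilon_t,\qquad \nabla w_{t+1}=\varepsilon_{t+1}-\theta\varepsilon_t,\tag{2.3}$$
where the innovations $\varepsilon_t$ are independent $N(0,I_r)$.

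### 2.2 A Statistic without Pretests

Let $\widehat\gamma$ be the least squares slope from regressing $y_{t+1}$ on $(1,x_t)$. Choose $N<T$, numbers $c_t$ that vanish for $t>N$, and a bandwidth $K\ge1$. Define
$$A_0=0,\qquad A_t=(1-1/K)A_{t-1}+c_tz_t\ \ (t\le N),\qquad A_t=0\ \ (t>N).$$
With weights $a_t=\nabla A_t$, we estimate $\sum_tc_t\delta_t$ by
$$S(c)=\sum_{t=1}^Ta_t(y_{t+1}-\widehat\gamma'x_t).\tag{2.4}$$
This statistic uses none of $H$, $r$ and $\theta$.

The filter itself is not new. For $K=1$ it is the differencing of Anderson and Hsiao (1981). For large $K$ it is the IVX filter of Kostakis et al. (2015), which Gao et al. (2026) combine with a preliminary estimator. Here it is applied to a stationary predictor, to protect that predictor from the trends.

### 2.3 A Correction for Noisy Trends

Suppose that $H$, $\theta$ and $f_1$ are known, so that the $\varepsilon_t$ are observed. Let $r_\theta=r+2/(1-\theta^2)$, and choose gains $k_t\in[0,1]$. Starting from $B_0=J_0=0$ and $R_0=0\in\mathbb R^r$, set for $1\le t<T$
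$$B_t=\theta B_{t-1}-\frac{k_t\theta}{r_\theta}\varepsilon_t'R_{t-1},\qquad J_t=A_t+B_t,\qquad R_t=R_{t-1}+(\theta J_t-J_{t-1})\varepsilon_t.\tag{2.5}$$
Put $J_T=0$ and $a_t=\nabla J_t$. Zero gains give the weights of Section 2.2.

The vector $R_t$ tracks the exposure of the weights to the trends, and $B_t$ reduces it. This follows the idea of Deshpande et al. (2018), with a recursion chosen for (2.3).

We also refine the estimate of $\gamma_\psi$. Fix $\kappa\in(0,1)$ and let $n=\lfloor(1-\kappa)T/2\rfloor$. For $i\le s$, let $a_t^{(i)}$ be the weights (2.5) with $\psi_{it}$ in place of $z_t$, $K=1$, $k_t\equiv1$ and $c_t=1_{\{t\le n\}}/n$. Let $\widetilde\gamma_\psi$ solve
$$\sum_ta^{(i)}_t(y_{t+1}-\widetilde\gamma_\psi'\psi_t-\widehat\gamma_w'w_t)=0,\qquad i=1,\dots,s.$$
The corrected statistic is
$$\widetilde S(c)=\sum_ta_t(y_{t+1}-\widetilde\gamma_\psi'\psi_t-\widehat\gamma_w'w_t).\tag{2.6}$$

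### 2.4 Dating a Break

In the *one-break model*, $\delta_t=\delta^-$ for $t\le t^0$ and $\delta_t=\delta^+$ afterwards. The date $t^0\in[T/4,3T/4]$ is unknown, and the jump is $j=\delta^+-\delta^-$. For $t<T$ put
$$Y_t=-z_t(\nabla y_{t+2}-\widehat\gamma'\nabla x_{t+1}),$$
so that $S(c)=\sum c_tY_t$ when $K=1$. Let $\widehat\delta^-$ and $\widehat\delta^+$ be the averages of $Y_t$ over $t\le T/4$ and $t>3T/4$. Define $\widehat j=\widehat\delta^+-\widehat\delta^-$ and
$$\widehat t=\arg\max_k\ {\rm sign}(\widehat j)\sum_{k<t<T}\Big(Y_t-\frac{\widehat\delta^-+\widehat\delta^+}{2}\Big).$$

## 3. ASYMPTOTIC THEORY

### 3.1 On the Information at Each Date

**Assumption 1.** The variables $z_t\sim N(0,1)$, $\psi_t\sim N(0,I_s)$, $e_t\sim N(0,\theta I_r)$, $v_t\sim N(0,(1-\theta)^2I_r)$ for $t\ge2$, and $F_1\sim N(f_1,(1-\theta)I_r)$ are mutually and serially independent. The vector $f_1$ is nonrandom. The parameter $\theta$ may depend on $T$, with $0\le\theta\le\bar\theta$ for a fixed $\bar\theta<1$.

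**Assumption 2.** Given the observed predictors and the errors up to time $t$, the error $u_{t+1}$ is $N(0,1)$.

**Assumption 3.** $\log T=o(r)$, $r\le T/4$ and $s^2=o(T)$.

**Remark 3.1.** Assumptions 1 and 2 fix the law of the predictors and the law of the errors. They leave open how later predictors depend on earlier errors.

Let $\mathcal W$ be the set of joint laws of observed predictors and errors that they allow. All $O_p$, $o_p$ and distributional statements about estimators are uniform over $\mathcal W$, over $(\mu,\gamma)$ and over the paths under consideration. The *size* of a test is its supremal rejection probability over $\mathcal W$ and $(\mu,\gamma)$ under the null path. Its *power* is the corresponding infimum under the alternative path. A sequence $\rho_T$ is the *minimax rate* if some estimator has error $O_p(\rho_T)$ and none has error $o_p(\rho_T)$.

Write
$$\Lambda=\frac{r^3}{T^2},\qquad \omega_t(\kappa)=1+\Lambda\exp\{-\kappa\theta^2(T-t)/r\}.$$

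**Theorem 3.1.** *Let Assumptions 1–3 hold and fix $\kappa>1$. Suppose that*
$$\max_t|\delta_t|=o(r/T),\qquad \sum_{t=1}^T\frac{\delta_t^2}{\omega_t(\kappa)}\to0 .$$
*Then, for $\alpha\in(0,1)$, every test of the zero path with size at most $\alpha+o(1)$ has power at most $\alpha+o(1)$ against $(\delta_t)$. This holds even when the path and the law of the predictors are known.*

Subtracting a known path from (2.1) shows that the theorem applies to any two paths with difference $(\delta_t)$.

**Theorem 3.2.** *Let Assumptions 1–3 hold, take $K=1$, and let $(c_t)$ be deterministic with $c_T=0$.*

1. *The statistic (2.4) satisfies*
$$S(c)-\sum c_t\delta_t=O_p\Big(\big\{(1+\Lambda)\textstyle\sum c_t^2\big\}^{1/2}\Big).$$
2. *For fixed $\kappa\in(0,1)$ and $k_t\equiv1$, the statistic (2.6), which uses $H$, $\theta$ and $f_1$, satisfies*
$$\widetilde S(c)-\sum c_t\delta_t=O_p\Big(\big\{\textstyle\sum c_t^2\omega_t(\kappa)\big\}^{1/2}\Big).$$

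*In particular, for a known predictor law, the zero path can be tested consistently against a given path whenever $\sum\delta_t^2/\omega_t(\kappa)\to\infty$ for some $\kappa\in(0,1)$.*

**Remark 3.2.** The lower bound uses the freedom of $\gamma$. If the trend coefficients were known to be zero, the trends could be dropped at no cost.

Many procedures, however, are unchanged when a linear combination of the controls is added to the response. For them the bound holds at every $\gamma$, including the balanced case $\gamma_w=0$. One such statistic is the increase in the residual sum of squares caused by deleting $z_t$. This is the quantity by which the canonical screening of Qin et al. ranks predictors.

**Remark 3.3.** The least favorable feedback is nonlinear and varies over time. Theorem 3.1 does not exclude faster rates under a restricted model of feedback, such as that of Mikusheva and Sølvsten (2023).

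### 3.2 On Random-Walk Trends

**Theorem 3.3.** *Let Assumptions 1–3 hold. In parts 1 and 2 suppose that $\theta^2T=O(r)$, which includes $\theta=0$.*

1. *The minimax rate for a constant coefficient $\delta_t\equiv\delta$, and for the jump $j$ in the one-break model, is*
$$T^{-1/2}+(r/T)^{3/2}.$$
*It is attained by the average of the $Y_t$ and by $\widehat j$, respectively.*
2. *In the one-break model with $Tj^2/(1+\Lambda)\to\infty$,*
$$\widehat t-t^0=O_p\{(1+\Lambda)/j^2\}.$$
*If also $j=o(r/T)$, this rate is minimax.*
3. *Let $r=o(T^{2/3})$, with any $\theta\le\bar\theta$. Take $N=T-1$, $c_t=1/N$ for $t\le N$, and $K\to\infty$ with $K(p^3/T^2+1/T)\to0$. For a constant coefficient, $\widehat\delta=S(c)/\sum a_tz_t$ satisfies $\sqrt T(\widehat\delta-\delta)\Rightarrow N(0,1)$.*

The variance in part 3 is the efficiency bound for known $(\mu,\gamma)$. Least squares loses the root-$T$ rate much earlier, already under ordinary Stambaugh correlation. The next result evaluates, for trending controls, the type of bias identified by Mikusheva and Sølvsten (2023).

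**Proposition 3.1.** *Let Assumptions 1 and 3 hold, with $r=o(T)$ and $\delta_t\equiv\delta$. Let $u_t=\varphi z_t+(1-\varphi^2)^{1/2}\eta_t$, where $0<|\varphi|<1$ is fixed and $(\eta_t)$ is independent standard Gaussian noise. The least squares coefficient of $z_t$ in the regression on $(1,z_t,x_t)$ has error*
$$-\varphi\,\frac rT\{1+o_p(1)\}+O_p(T^{-1/2}).$$

**Remark 3.4.** Suppose that all coefficients, including $(\mu,\gamma)$, may change at known dates. Given the earlier predictors, each regime satisfies (2.3) with its own $f_1$. The upper bounds therefore apply within each regime that satisfies Assumption 3. So do the lower bounds, by giving the other regimes known coefficients and independent errors. For $\theta=0$, a regime of length $n$ can thus be estimated at rate $n^{-1/2}$ if and only if $r^{3/2}=O(n)$.

### 3.3 On Trends with Idiosyncratic Noise

**Theorem 3.4.** *Let Assumptions 1–3 hold, with a known predictor law and $\delta_t\equiv\delta$. Suppose that $\theta>0$, $\Lambda\to\infty$, and*
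$$L:=\frac{r\log\Lambda}{\theta^2},\qquad L/T\to\ell\in[0,\infty].$$

1. *If $\ell<1$, there is an estimator with*
$$\sqrt{T-L}\,(\widehat\delta-\delta)\Rightarrow N(0,1).$$
*For fixed $h>0$, every test of $\delta=0$ with size at most $\alpha+o(1)$ has power at most*
$$\Phi\{\Phi^{-1}(\alpha)+h\sqrt{1-\ell}\}+o(1)$$
*against $\delta=h/\sqrt T$. The test based on $\widehat\delta$ attains this bound.*
2. *If $\ell>1$, put $\rho_T=T^{-1/2}\Lambda^{(1-1/\ell)/2}$. For each $\epsilon>0$, some estimator has error $O_p(\rho_T\Lambda^{\epsilon})$, and none has error $O_p(\rho_T\Lambda^{-\epsilon})$.*

**Remark 3.5.** For $r=T^a$ with $2/3<a<1$, the transition occurs at $\theta^2\sim(3a-2)T^{a-1}\log T$. A vanishing amount of noise thus changes the polynomial rate. For fixed $\theta>0$, the transition occurs at $r\sim\theta^2T/\log T$.

**Remark 3.6.** The mechanism can be seen in (2.4). For $K=1$ and $c_t\approx1/T$, the exposure $\sum a_tw_t$ has length about $(r/T)^{1/2}$. The trend coefficients are estimated with error about $r/T$. Feedback can align these two vectors, and the product of their lengths is $(r/T)^{3/2}$.

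When the trend increments are unpredictable, the exposure is a martingale, so later weights cannot reduce its mean square. Noise makes the increments partly predictable. Later weights can then remove the exposure at rate $\theta^2/r$ per period, which is why (1.1) penalizes the end of the sample most.

## 4. CONCLUSION

In the Gaussian model studied here, with unrestricted feedback and unrestricted control coefficients, root-$T$ inference on a stationary predictor survives up to $T^{2/3}$ random-walk controls and no further. Beyond that point, breaks in its coefficient also become harder to measure, and small breaks become harder to date. The idiosyncratic term of the factor model determines whether this barrier applies. Serially dependent stationary predictors, larger numbers of stationary directions, and the exact efficiency constant at $r\asymp T^{2/3}$ remain open.

## APPENDIX. Proofs of Main Results

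We use three standard facts.

**(F1)** Let $Z$ be an $m\times k$ standard Gaussian matrix, $\Gamma\succeq0$ and $x>0$. Each of the bounds
$$\|\Gamma^{1/2}Z\|\le\sqrt{{\rm tr}\,\Gamma}+\|\Gamma\|^{1/2}(\sqrt k+x),\qquad \sigma_{\min}(Z)\ge\sqrt m-\sqrt k-x$$
holds with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001; Halko et al., 2011, Section 10).

**(F2)** A polynomial of degree at most two in Gaussian variables has $L^4$ norm at most three times its $L^2$ norm (Janson, 1997, Chapter 5).

**(F3)** Let row $t$ of a matrix $X$ be known at time $t$, let $u=(u_{t+1})$ satisfy Assumption 2, and let $V\succ0$ be nonrandom. With probability at least $1-e^{-x}$,
$$u'X(V+X'X)^{-1}X'u\le\log\det(I+V^{-1}X'X)+2x$$
(Abbasi-Yadkori et al., 2011, Theorem 1).

### A.1 The Proof of Theorem 3.1

We let the predictor innovations carry information about a hidden coefficient vector while their law stays unchanged. This device is reminiscent of Schalkwijk and Kailath (1966) and Kyle (1985). The information is chosen so that it cancels the signal $\delta_tz_t$.

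**Lemma A.1.** *Let $\beta\sim N(m,\Sigma)$ and $GG'\prec\Sigma$, and let $\eta$ be an independent standard Gaussian vector. For $\varsigma=\pm1$ put*
$$Z=\varsigma G'\Sigma^{-1}(\beta-m)+(I-G'\Sigma^{-1}G)^{1/2}\eta .$$
*Then $Z$ is standard Gaussian, and $\beta\mid Z\sim N(m+\varsigma GZ,\Sigma-GG')$.*

*Proof.* The pair is jointly Gaussian, with ${\rm Cov}(Z)=I$ and ${\rm Cov}(\beta,Z)=\varsigma G$. ∎

Let $b_0=\lceil4T/r\rceil$.

**Lemma A.2.** *Fix $\epsilon\in(0,1)$. For a sufficiently large constant $M$ and $\lambda=MT^2/r$, the following holds with probability tending to one. We have $\max_t\|\varepsilon_t\|^2\le\lambda$. Moreover, for all $b_0\le t<T$ and all $\Sigma\succ0$ with*
$$\Sigma^{-1}\preceq(1+2/M)\lambda I+\sum_{i\le t}(w_iw_i'+f_if_i'),\tag{A.1}$$
*we have*
$$\lambda f_{t+1}'\Sigma f_{t+1}\ge(1-\bar\theta)^2T,\qquad \lambda\,{\rm tr}\,\Sigma-2\ge r/(1+\epsilon).$$

*Proof.* By (F1), $\|\sum_i\varepsilon_i\varepsilon_i'\|\le9T\le9\lambda/M$ with probability tending to one. This gives the first claim. Since $w_i=f_i+\varepsilon_i$, it also gives
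$$\Sigma^{-1}\preceq(1+20/M)\lambda I+3\sum_{i\le t}f_if_i'.$$

Take $b\ge T/r$ and a grid of dates that contains 1 and cuts $[1,t]$ into blocks of length at most $b$. Form the matrix with rows $f_i-f_{i^-}$, where $i^-$ is the last grid date not after $i$. Its columns are independent centered Gaussian vectors. Their covariance is block diagonal, with trace at most $Tb$ and norm at most $b^2$. By (F1), the matrix has norm at most $3b\sqrt r$, except with probability $e^{-r/2}$. For every vector $a$ orthogonal to the grid values of $f$, it follows that
$$a'\Sigma^{-1}a\le\{(1+20/M)\lambda+27b^2r\}\|a\|^2.\tag{A.2}$$

For the trace bound take $b=\lceil4T/(\epsilon r)\rceil$. There are at most $\epsilon r/4+1$ grid dates. For large $M$, (A.2) shows that at least $(1-\epsilon/4)r-1$ eigenvalues of $\Sigma^{-1}$ are at most $(1+\epsilon/4)\lambda$. The trace bound follows for large $r$.

For the remaining bound take $b=b_0$, with grid dates $1$ and the positive dates among $t+1-b,t+1-2b,\dots$. Let $a$ be the projection of $f_{t+1}-f_{t+1-b}$ off the grid values. This increment is independent of those values. Hence $\|a\|^2/\{(1-\theta)^2b\}$ is conditionally chi-squared with at least $3r/4-1$ degrees of freedom, and $\|a\|^2\ge2(1-\theta)^2T$ except with probability $e^{-cr}$. Since $a'f_{t+1}=\|a\|^2$, Cauchy–Schwarz and (A.2) give, for large $M$,
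$$f_{t+1}'\Sigma f_{t+1}\ge\frac{\|a\|^4}{a'\Sigma^{-1}a}\ge\frac{\|a\|^2}{2\lambda}.$$
A union bound over $t$ finishes the proof, because $\log T=o(r)$. ∎

The next result shows that the observations after a date $t_*$ can be made uninformative.

**Proposition A.1.** *Let Assumptions 1–3 hold. Fix $\kappa>1$ and $h\ge0$, and let $b_0\le t_*\le T$ satisfy $\sum_{t\le t_*}\delta_t^2z_t^2\le h^2+o_p(1)$. If $t_*<T$, suppose also that*
$$\max_t|\delta_t|=o(r/T),\qquad\sum_t\frac{\delta_t^2}{\omega_{t\vee t_*}(\kappa)-1}\to0.\tag{A.3}$$
*Then a test of the zero path with size at most $\alpha+o(1)$ has power at most $\Phi\{\Phi^{-1}(\alpha)+h\}+o(1)$ against $(\delta_t)$.*

*Proof.* Take $\mu=0$ and $\gamma_\psi=0$, and generate $(\psi_t)$ independently of everything else. Put $d_t=\delta_t/2$ and subtract $d_tz_t$ from the response. The two hypotheses become
$$y_{t+1}=\varsigma d_tz_t+\gamma_w'w_t+u_{t+1},\qquad\varsigma=\pm1 .$$
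In this proof $C$ depends only on $\bar\theta$. We fix a small $\epsilon>0$, and then $M\ge9/\epsilon$ and $\lambda$ as in Lemma A.2.

**Step 1: a filter.** Draw an auxiliary vector $\beta\sim N(0,I_r/\lambda)$. At each date, after $(z_t,w_t)$ has been generated, draw a fresh $u_{t+1}\sim N(0,1)$ and form
$$y^\circ_{t+1}=\varsigma d_tz_t+\beta'w_t+u_{t+1}.$$
Call the values of $(z,w,y^\circ)$ generated so far the *record*. We maintain two properties.

- Given the record up to $y^\circ_{t+1}$, the pair $(z_{t+1},\varepsilon_{t+1})$ is standard Gaussian.
- Given the record just before $y^\circ_{t+1}$, we have $\beta\sim N(\nu_t+\varsigma g_t,\Sigma_t)$. Here $\nu_t$ is a function of the record, and $(g_t,\Sigma_t)$ is a function of the predictors alone. These functions do not depend on $\varsigma$.

Initially $(z_1,\varepsilon_1)$ is drawn independently of $\beta$, so $\nu_1=g_1=0$ and $\Sigma_1=I/\lambda$. Put $m_t=d_tz_t+w_t'g_t$. The conditional law of $y^\circ_{t+1}$ is
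$$N(w_t'\nu_t+\varsigma m_t,\ 1+w_t'\Sigma_tw_t).\tag{A.4}$$
After it is observed, the second property holds with
$$\bar\Sigma_t=(\Sigma_t^{-1}+w_tw_t')^{-1},\qquad\bar g_t=g_t-m_t\bar\Sigma_tw_t,\qquad \nu_{t+1}=\nu_t+\bar\Sigma_tw_t(y^\circ_{t+1}-w_t'\nu_t).\tag{A.5}$$
The covariance never increases. Hence $\bar\Sigma_t\preceq I/\lambda$, $w_t'\bar\Sigma_tw_t\le1$ and $\|\bar\Sigma_tw_t\|\le\lambda^{-1/2}$.

An *idle* step draws $(z_{t+1},\varepsilon_{t+1})$ afresh, so that $(g_{t+1},\Sigma_{t+1})=(\bar g_t,\bar\Sigma_t)$. All steps with $t<t_*$ are idle. Let $W_*$ have rows $w_t'$ and let $q_*$ have entries $d_tz_t$, for $t\le t_*$. The Gaussian regression formulas give $\bar g_{t_*}=-\bar\Sigma_{t_*}W_*'q_*$ and
$$\sum_{t\le t_*}\frac{m_t^2}{1+w_t'\Sigma_tw_t}=q_*'(I+W_*W_*'/\lambda)^{-1}q_*\le\|q_*\|^2,\qquad\bar g_{t_*}'\bar\Sigma_{t_*}^{-1}\bar g_{t_*}\le\|q_*\|^2.\tag{A.6}$$
If $t_*=T$, go to Step 5.

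**Step 2: an active step.** Write $g=\bar g_t$, $\Sigma=\bar\Sigma_t$, and $(f,d,z,\varepsilon)=(f_{t+1},d_{t+1},z_{t+1},\varepsilon_{t+1})$. Let $\Pi$ project onto the orthogonal complement of $\{g,\Sigma f\}$. Define
$$D_1=f'\Sigma f,\qquad D_2={\rm tr}(\Sigma\Pi),\qquad\pi_t=f'g,$$
$$\xi=\varepsilon'g,\qquad\zeta=dz+(1-\theta^2)\xi,\qquad\chi_{t+1}=\pi_t+\theta^2\xi .$$
Let $\sigma^2=d^2+(1-\theta^2)^2\|g\|^2$. We generate $(z,\varepsilon)$ in three stages.

1. Generate $\zeta/\sigma$ by Lemma A.1, with $G=-\sigma\Sigma f/D_1$. Skip this if $\sigma=0$.
2. With fresh randomness, draw $(z,(I-\Pi)\varepsilon)$ from its conditional law given $\zeta$ under the standard Gaussian distribution. This determines $\chi_{t+1}$.
3. Generate $\Pi\varepsilon$ by Lemma A.1 applied to the current posterior, with $G=-\chi_{t+1}\Sigma\Pi/D_2$, in coordinates on the range of $\Pi$.

Step 3 below checks that Lemma A.1 applies. Both properties in Step 1 are then preserved, with
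$$g_{t+1}=g-\zeta\frac{\Sigma f}{D_1}-\chi_{t+1}\frac{\Sigma\Pi\varepsilon}{D_2},\qquad\Sigma_{t+1}=\Sigma-\Sigma\Omega\Sigma,\qquad\Omega=\frac{\sigma^2}{D_1^2}ff'+\frac{\chi_{t+1}^2}{D_2^2}\Pi.\tag{A.7}$$

We have $f'\Sigma\Pi=0$ and $dz+\pi_t+\xi-\zeta=\chi_{t+1}$. The signal therefore cancels, leaving only
$$m_{t+1}=-\zeta\,\frac{\varepsilon'\Sigma f}{D_1}-\chi_{t+1}\Big(\frac{\varepsilon'\Sigma\Pi\varepsilon}{D_2}-1\Big).\tag{A.8}$$
Also $f_{t+2}=\theta f+(1-\theta)w_{t+1}$ and $f'g_{t+1}=\pi_t-\zeta$, so
$$f_{t+2}'g_{t+1}=\theta\pi_t-dz-\theta(1-\theta^2)\xi+(1-\theta)m_{t+1}.\tag{A.9}$$

**Step 3: stopping and feasibility.** For a constant $K_0$ chosen in Step 4, put $U_{t_*}=(1+4K_0)\|q_*\|^2/r$. After an active step put
$$U_{t+1}=\Big(\|g_{t+1}\|+\frac{|m_{t+1}|}{\sqrt\lambda}\Big)^2+\frac{K_0}{r}\Big(|\theta\pi_t-dz-\theta(1-\theta^2)\xi|+3|m_{t+1}|\Big)^2+\frac\epsilon r\sum_{t_*<i\le t+1}\chi_i^2,\tag{A.10}$$
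where $g_{t+1}$ and $m_{t+1}$ denote the expressions (A.7) and (A.8).

Let $U_{\max}=c_*r^2/T^2$, with $c_*>0$ small in terms of $M$, $\epsilon$ and $\bar\theta$. From $t_*$ on, steps are active as long as
$$\lambda D_1\ge(1-\bar\theta)^2T,\qquad D_1\le4,\qquad\lambda D_2\ge\frac r{1+\epsilon},\qquad U_t\le U_{\max}.\tag{A.11}$$
After the first failure all steps are idle and $U$ is frozen. If the last term of (A.10) exceeds $U_{\max}$ after stage 2, we replace stage 3 by a fresh draw; (A.11) then fails at $t+1$. All these decisions depend on the predictors only.

By (A.5), (A.6), (A.9) and $|f_{t+1}'\bar\Sigma_tw_t|\le\sqrt{D_1}\le2$, every active step starts with
$$\|g\|^2+\frac{K_0}r\pi_t^2+\frac\epsilon r\sum_{t_*<i\le t}\chi_i^2\le U_t.\tag{A.12}$$
For small $c_*$ and large $T$, (A.3) and (A.11) give
$$\frac{\sigma^2}{D_1^2}\le\frac{(d^2+U_{\max})M^2T^2}{(1-\bar\theta)^4r^2}\le\frac1{16}.$$
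The sum of $\chi_{t+1}^2/D_2^2$ over all executions of stage 3 is at most
$$\frac{rU_{\max}}{\epsilon}\cdot\frac{4\lambda^2}{r^2}=\frac{4c_*M}{\epsilon}\lambda\le\frac\lambda M .$$
Thus $\|\Sigma^{1/2}\Omega\Sigma^{1/2}\|\le1/2$, so Lemma A.1 applies at both stages. It also follows that $\Sigma_{t+1}^{-1}\preceq\Sigma^{-1}+2\Omega$, so $\bar\Sigma_t$ always satisfies (A.1).

Now $D_2\ge{\rm tr}\,\Sigma-2/\lambda$. Since $f=w_t-\theta\varepsilon_t$, we also have $\sqrt{D_1}\le1+\|\varepsilon_t\|/\sqrt\lambda$. On the event of Lemma A.2, only the last condition in (A.11) can therefore fail.

**Step 4: growth of $U$.** Let $E_t$ denote expectation given the predictors up to $t$, at an active step. Put
$$q=E_t\chi_{t+1}^2=\pi_t^2+\theta^4\|g\|^2.$$
We have $\|\Sigma f\|^2\le D_1/\lambda$ and $\|\Sigma\Pi\|_F^2\le D_2/\lambda$. The variable $\zeta$ is centered, and $\Pi\varepsilon$ is centered and independent of $(\zeta,\chi_{t+1})$. The three terms of $g_{t+1}$ are therefore orthogonal in $L^2$, and
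$$E_t\|g_{t+1}\|^2\le\|g\|^2+\frac{C(\|g\|^2+d^2)}T+\frac{(1+\epsilon)q}r.$$
The factors multiplying $\zeta$ and $\chi_{t+1}$ in (A.8) have second moments at most $1/(\lambda D_1)$ and $2/(\lambda D_2)$. By (F2),
$$E_tm_{t+1}^2\le C\Big\{\frac{\|g\|^2+d^2}T+\frac qr\Big\}.\tag{A.13}$$

Apply $(a+b)^2\le(1+x)a^2+(1+1/x)b^2$ to the two squares in (A.10), with $x=1/T$ and $x=\epsilon$ respectively. We have $(1+T)/\lambda\le\epsilon$, and eventually $r\ge\epsilon^{-2}$. The expectation of the first square, plus that of the increment of the last term, is at most
$$\|g\|^2+\frac{C(\|g\|^2+d^2)}T+\frac{1+C\epsilon}r(\pi_t^2+\theta^4\|g\|^2).$$
The expectation of the second square is at most
$$(\theta^2+C\epsilon)\pi_t^2+Cd^2+\theta^2\{(1-\theta^2)^2+C\epsilon\}\|g\|^2+\frac{C\|g\|^2}{\epsilon T}.$$

With this value of $C$, choose $K_0=(1+C\epsilon)/(1-\theta^2-C\epsilon)$. The total coefficient of $\pi_t^2$ is then $K_0/r$. Since $\theta^4+\theta^2(1-\theta^2)=\theta^2$, the total coefficient of $\|g\|^2$ is at most $1+C'/T+(1+C'\epsilon)\theta^2/r$, where $C'$ depends only on $\bar\theta$. Take $\epsilon$ so small that $1+C'\epsilon\le\kappa$. By (A.12),
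$$E_tU_{t+1}\le\exp\Big(\frac CT+\frac{\kappa\theta^2}r\Big)U_t+\frac{Cd_{t+1}^2}r .$$
This also holds after $U$ is frozen. Iterating and using (A.3),
$$\max_tEU_t\le\frac Cr\sum_td_t^2e^{\kappa\theta^2(T-t\vee t_*)/r}=\frac{Cr^2}{T^2}\sum_t\frac{d_t^2}{\omega_{t\vee t_*}(\kappa)-1}=o(U_{\max}).$$

By Markov's inequality and Step 3, with probability tending to one every step from $t_*$ on is active and complete. By (A.13), the sum of the squares of (A.8) over active steps has expectation at most
$$C\Big(\max_tEU_t+\max_td_t^2+EU_T/\epsilon\Big)=o(1).$$
Hence $\sum_{t>t_*}m_t^2=o_p(1)$.

**Step 5: the testing bound.** For each sign, the constructed law of predictors and errors belongs to $\mathcal W$. Indeed, the errors are fresh draws, and the predictor innovations are standard Gaussian given the record.

Factor the density of the record in time order. Given all predictors, the variables
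$$\frac{y^\circ_{t+1}-w_t'\nu_t}{(1+w_t'\Sigma_tw_t)^{1/2}}$$
determine $y^\circ$. By (A.4) they are independent Gaussian variables with unit variance and means $\varsigma m_t/(1+w_t'\Sigma_tw_t)^{1/2}$. By (A.6) and Step 4, the squared distance between the two mean vectors is at most
$$4\|q_*\|^2+o_p(1)\le h^2+o_p(1).$$
The Neyman–Pearson lemma and the concavity of $x\mapsto\Phi\{\Phi^{-1}(x)+h'\}$ for $h'\ge0$ give the stated bound for every randomized test based on the record.

It remains to pass from $y^\circ$ to $y$. Draw $\gamma_w\sim N(0,\tau^2I)$ independently of the construction, so that
$$y_{t+1}=y^\circ_{t+1}+(\gamma_w-\beta)'w_t .$$
Fix $T$ and let $\tau\to\infty$. The joint law of the record and $\gamma_w-\beta$ then differs, in total variation, by a vanishing amount from that of the record and an independent $N(0,\tau^2I)$ vector. So any test based on $y$ has, up to an arbitrarily small error, the average rejection probabilities of a randomized test based on the record. The null average is at most the size, and the alternative average is at least the power. ∎

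**Proof of Theorem 3.1.** The sequence $\omega_t=\omega_t(\kappa)$ is nondecreasing. Let $t_*$ be the largest element of $\{b_0\}\cup\{t\le T:\omega_t\le2\}$. Then
$$\sum_{t\le t_*}\delta_t^2\le2\sum_t\frac{\delta_t^2}{\omega_t}+b_0\max_t\delta_t^2\to0.$$
If $t_*<T$, then $\omega_t-1\ge\omega_t/2$ for $t>t_*$, and $\omega_{t_*}-1\ge e^{-\kappa}$. Thus (A.3) holds. Apply Proposition A.1 with $h=0$. ∎

### A.2 The Proof of Theorem 3.2

**Lemma A.3.** *Under Assumptions 1–3,*
$$\|\widehat\gamma_w-\gamma_w\|^2=O_p(p^2/T^2),\qquad\|\widehat\gamma_\psi-\gamma_\psi\|^2=O_p(s/T+p^2/T^2).$$

*Proof.* By equivariance we may use the design $X=(\mathbf 1,\Psi,W)$ with rows $(1,\psi_t',(w_t-f_1)')$. The columns of $W$ are independent $N(0,\Gamma)$. With $\Gamma_0=(\min(i,k))_{i,k\le T}$, we have $(1-\bar\theta)^2\Gamma_0\preceq\Gamma\preceq5\Gamma_0$. The $k$th largest eigenvalue of $\Gamma_0$ is
$$\Big\{4\sin^2\frac{(2k-1)\pi}{4T+2}\Big\}^{-1}\asymp\frac{T^2}{k^2}.$$

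We claim that, with probability tending to one, for all $b=(b_1,b_\psi',b_w')'$,
$$\|Xb\|^2\ge c\Big(T^{-4}b_1^2+T\|b_\psi\|^2+\frac{T^2}p\|b_w\|^2\Big)=:c\,b'Vb.\tag{A.14}$$
It suffices to bound the three terms separately.

- For the $b_\psi$ term, project off $(\mathbf 1,W)$ and apply (F1) to $\Psi$.
- For the $b_w$ term, choose a $2p$-dimensional subspace of the span of the leading $3p+1$ eigenvectors of $\Gamma$ that is orthogonal to $(\mathbf 1,\Psi)$. It is independent of $W$, and $\Gamma\succeq cT^2/p^2$ on it. Project onto it and apply (F1).
- For the $b_1$ term, use the previous two bounds in $\sqrt T|b_1|\le\|Xb\|+\|\Psi b_\psi\|+\|Wb_w\|$, together with $\|\Psi\|+\|W\|=o_p(T^2)$.

Concavity of the log determinant gives
$$E\log\det(I+pWW'/T^2)\le\sum_k\log(1+Cp^2/k^2)=O(p).$$
The corresponding terms for $\mathbf 1$ and $\Psi$ are $O(\log T)$ and $O(s)$. By Fischer's determinant inequality, $\log\det(I+V^{-1}X'X)=O_p(p)$.

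Let $P$ project onto the columns of $X$. Then (F3) and (A.14) give $\|Pu\|^2=O_p(p)$. The same holds for $\widetilde u=(u_{t+1}+\delta_tz_t)_t$, because $z$ is independent of $X$. Applying (A.14) to the least squares error proves the first claim.

Let $P_1$ project onto $(\mathbf 1,W)$. Then
$$\widehat\gamma_\psi-\gamma_\psi=\{\Psi'(I-P_1)\Psi\}^{-1}(\Psi'\widetilde u-\Psi'P_1\widetilde u).$$
The inverse has norm $O_p(1/T)$, and $E\|\Psi'\widetilde u\|^2\le4sT$. By (F1), $\|\Psi'P_1\widetilde u\|\le\|P_1\Psi\|\,\|P\widetilde u\|=O_p(p)$. This proves the second claim. ∎

**Lemma A.4.** *For the weights (2.5), put*
$$\iota_t=\theta A_t-A_{t-1},\qquad V_t=E\|R_t\|^2+r_\theta(1-\theta^2)EB_t^2 .$$
*Then*
$$V_t\le(1-k_t\theta^2/r_\theta)V_{t-1}+rE\iota_t^2,\tag{A.15}$$
$$\sum_{t<T}EB_t^2\le\frac Cr\sum_{t<T}k_t(V_{t-1}-V_t+rE\iota_t^2),\tag{A.16}$$
$$E\Big\|\sum a_tw_t\Big\|^2\le CV_{T-1}+rEA_{T-1}^2,\qquad E\Big\|\sum a_t\psi_t\Big\|^2=s\sum Ea_t^2,\tag{A.17}$$
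$$E\Big\{\sum a_t(\delta_tz_t+u_{t+1})-\sum c_t\delta_t\Big\}^2\le C\sum Ea_t^2.\tag{A.18}$$

*Proof.* Write $\eta=k_t\theta/r_\theta$ and $\xi=\varepsilon_t'R_{t-1}$. Then
$$\theta J_t-J_{t-1}=\iota_t-(1-\theta^2)B_{t-1}-\theta\eta\xi .$$
Given the whole sequence $z$, the variable $B_{t-1}$ has mean zero. Also $E(\xi^2\|\varepsilon_t\|^2)=(r+2)E\|R_{t-1}\|^2$. Therefore
$$E\|R_t\|^2=\{1-2\theta\eta+(r+2)\theta^2\eta^2\}E\|R_{t-1}\|^2+r(1-\theta^2)^2EB_{t-1}^2+rE\iota_t^2,$$
$$EB_t^2=\theta^2EB_{t-1}^2+\eta^2E\|R_{t-1}\|^2 .$$

In $V_t$, the coefficient of $E\|R_{t-1}\|^2$ is at most
$$1-2\theta\eta+r_\theta\eta^2\le1-k_t\theta^2/r_\theta.$$
The coefficient of $EB_{t-1}^2$ equals $r_\theta(1-\theta^2)(1-2/r_\theta)$. This proves (A.15). Summing the recursion for $EB_t^2$, and bounding $k_t\theta^2V_{t-1}/r_\theta$ by (A.15), gives (A.16).

Summation by parts and (2.3) give
$$\sum a_tw_t=R_{T-1}-J_{T-1}\varepsilon_T,$$
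and $\psi$ is independent of the weights. This proves (A.17).

Finally, $a_t-c_tz_t$ depends only on $(z_i)_{i<t}$ and $(\varepsilon_i)_{i\le t}$. So $\sum\delta_t(a_tz_t-c_t)$ is a sum of orthogonal terms, with total variance at most $2\sum Ea_t^2$. By Assumption 2, $E(\sum a_tu_{t+1})^2=\sum Ea_t^2$. This proves (A.18). ∎

**Proof of Theorem 3.2.** Since $\sum a_t=0$,
$$S(c)=\sum a_t(\delta_tz_t+u_{t+1})-(\widehat\gamma_\psi-\gamma_\psi)'\sum a_t\psi_t-(\widehat\gamma_w-\gamma_w)'\sum a_tw_t.\tag{A.19}$$
The same identity holds for $\widetilde S(c)$, with $\widetilde\gamma_\psi$ in place of $\widehat\gamma_\psi$.

For $K=1$ we have $E\iota_t^2=\theta^2c_t^2+c_{t-1}^2$. For a constant gain $k\in\{0,1\}$, Lemma A.4 therefore gives
$$\sum Ea_t^2\le C\sum c_t^2,\qquad E\Big\|\sum a_tw_t\Big\|^2\le Cr\sum c_t^2e^{-k\theta^2(T-t)/r_\theta}.\tag{A.20}$$
With $k=0$, Lemma A.3 shows that the squared error of $S(c)$ is
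$$O_p\Big\{(1+s^2/T+p^3/T^2)\sum c_t^2\Big\}.$$
Part 1 follows, because $p^3/T^2\le4\Lambda+o(1)$.

For part 2, take $k=1$. Since $r_\theta/r\to1$, the centered first term and the last term of (A.19) have the required order.

It remains to control $\widetilde\gamma_\psi$. The matrix $(\sum_ta_t^{(i)}\psi_{lt})_{i,l\le s}$ differs from the identity by entries with second moments $O(1/T)$. It is thus $I+o_p(1)$ in norm, since $s^2=o(T)$. At the true $\gamma_\psi$, the $i$th estimating equation equals
$$\sum_ta_t^{(i)}(\delta_tz_t+u_{t+1})-(\widehat\gamma_w-\gamma_w)'\sum_ta_t^{(i)}w_t .$$
Apply (A.20) to each $a^{(i)}$, noting that $(T-n)/r_\theta\ge\kappa T/r$ for large $T$. We obtain
$$\|\widetilde\gamma_\psi-\gamma_\psi\|^2=O_p\{s\,\omega_0(\kappa)/T\}.\tag{A.21}$$
The square of the middle term of (A.19) is then $O_p\{(s^2/T)\,\omega_0(\kappa)\sum c_t^2\}$. This is negligible, since $\omega_0\le\omega_t$.

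For the last assertion take $c_t=\delta_t/\omega_t(\kappa)$ for $t<T$, and reject when $\widetilde S(c)>\frac12\sum c_t\delta_t$. ∎

### A.3 The Proofs of Theorem 3.3 and Proposition 3.1

**Proof of Theorem 3.3.** When $\theta^2T=O(r)$, we have $\omega_t(2)\asymp1+\Lambda$ uniformly in $t$.

*Part 1.* The upper bounds follow from Theorem 3.2(1).

An estimator with error $o_p(\rho_T)$ yields a consistent test between two parameter values $\epsilon_T\rho_T$ apart, for some $\epsilon_T\to0$. Compare the zero path with a constant path, or with a path that jumps at $\lfloor T/2\rfloor$. For $\rho_T=(r/T)^{3/2}$, such a test contradicts Theorem 3.1. For $\rho_T=T^{-1/2}$, it contradicts Proposition A.1 with $t_*=T$.

*Part 2.* Moving the break by $m$ periods changes the path by $j$ on $m$ dates. If $mj^2=o(1+\Lambda)$ and $j=o(r/T)$, Theorem 3.1 rules out a consistent test between the two dates. This gives the lower bound.

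For the upper bound, write
$$\begin{aligned}Y_t-\delta_t={}&\delta_t(z_t^2-1)-\delta_{t+1}z_tz_{t+1}+z_tu_{t+1}-z_tu_{t+2}\\&+(\widehat\gamma_\psi-\gamma_\psi)'z_t\nabla\psi_{t+1}+(\widehat\gamma_w-\gamma_w)'z_t\nabla w_{t+1}.\end{aligned}$$
The first four terms, and the vectors $z_t\nabla\psi_{t+1}$ and $z_t\nabla w_{t+1}$, are martingale differences, each in its own filtration.

Let $\mathcal E$ be the event on which the bounds of Lemma A.3 hold with a fixed large constant. Let $Z_m$ be the largest absolute sum of $Y_t-\delta_t$ over subintervals of the dates within $m$ of $t^0$. Doob's inequality gives
$$E(Z_m^21_{\mathcal E})\le Cm(1+\Lambda).$$

By part 1, both $\widehat\delta^\pm$ are within $|j|/4$ of their targets with probability tending to one. On that event, $m<|\widehat t-t^0|\le2m$ implies $Z_{2m}\ge m|j|/4$. Summing over dyadic multiples of $m$,
$$P(|\widehat t-t^0|>m)\le\frac{C(1+\Lambda)}{mj^2}+P(\mathcal E^c)+o(1).$$
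This proves the upper bound.

*Part 3.* We have $EA_t^2\le K/N^2$, and therefore
$$\sum E(\nabla A_t-c_tz_t)^2\le\frac1{KN}+\frac K{N^2}=o(1/N).\tag{A.22}$$
Hence $N\sum a_t^2\to1$ and $\sum a_tz_t\to1$ in probability. These statements involve only the law of the predictors.

The increments $a_tu_{t+1}$ are conditionally Gaussian, so $\sqrt N\sum a_tu_{t+1}\Rightarrow N(0,1)$ along any sequence of laws in $\mathcal W$. To see this, stop before $N\sum a_t^2$ would exceed 2, and use the mean-one martingale
$$\exp\Big(ix\sqrt N\sum a_tu_{t+1}+\tfrac12x^2N\sum a_t^2\Big).$$

By Lemmas A.3 and A.4, the squares of the last two terms of (A.19) are
$$O_p\{T^{-1}(s^2/T+Kp^3/T^2)\}=o_p(1/T).\qquad∎$$

**Proof of Proposition 3.1.** The error is $z'(I-P)u/z'(I-P)z$, and its denominator is $T\{1+o_p(1)\}$. Given the controls, the numerator is a Gaussian quadratic form with mean $-\varphi\sum_{t<T}P_{t+1,t}$ and variance $O(T)$.

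For a unit vector $b$,
$$\sum_{t<T}b_tb_{t+1}=1-\tfrac12\|\nabla b\|^2-\tfrac12(b_1^2+b_T^2).$$
By (A.14) and $\|\nabla W\|^2=O_p(T)$, we have $\|\nabla b\|^2=O_p(p/T)$ uniformly over unit vectors in the span of $(\mathbf 1,W)$. Sum the identity over an orthonormal basis of this span. The boundary terms total at most one, and the remaining $s$ directions of $P$ contribute at most $s$ in absolute value. Hence
$$\sum_{t<T}P_{t+1,t}=r+O_p(rp/T+s+1),$$
which proves the claim. ∎

### A.4 The Proof of Theorem 3.4

Here $\omega_t(\kappa)=1+\Lambda^{1-\kappa(T-t)/L}$, and $p\sim r\gg T^{2/3}$.

*Part 1, power bound.* Fix $\epsilon\in(0,1)$, and take $\kappa=1+\epsilon$ and $t_*=T-\lfloor(1-\epsilon)L\rfloor$. Then
$$\omega_{t_*}(\kappa)-1\ge\Lambda^{\epsilon^2}\to\infty,$$
so (A.3) holds for $\delta_t\equiv h/\sqrt T$. Also
$$\sum_{t\le t_*}\delta_t^2z_t^2\to h^2\{1-(1-\epsilon)\ell\}$$
in probability. Apply Proposition A.1 and let $\epsilon\downarrow0$.

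*Part 1, estimator.* Fix $\epsilon>0$ with $(1+2\epsilon)\ell<1$. Take
$$N=T-\lceil(1+2\epsilon)L\rceil,\qquad c_t=1_{\{t\le N\}}/N,\qquad K=(\log\Lambda)^{1/4}.$$
Use gain zero up to date $N+1$, gain $k=(\log\Lambda)^{-1/2}$ for the next $\lfloor\epsilon L\rfloor$ dates, and gain one afterwards. Compute $\widetilde\gamma_\psi$ with some $\kappa\in(\ell,1)$, so that $\omega_0(\kappa)\to1$.

By (A.15), $V_{N+1}\le CrK/N$, and $\iota_t=0$ afterwards. For large $T$, the middle stretch multiplies $V$ by at most $\Lambda^{-k\epsilon/2}$. The final stretch multiplies it by at most $\Lambda^{-1-\epsilon/2}$. Hence (A.16) gives
$$\sum EB_t^2\le\frac{CK}N(k+\Lambda^{-k\epsilon/2})=o(1/N).$$
Together with (A.22), this gives $N\sum a_t^2\to1$ and $\sum a_tz_t\to1$ in probability.

By (A.17) and Lemma A.3, the squared trend term in (A.19) is
$$O_p(K\Lambda^{-\epsilon/2}/N)=o_p(1/N).$$
By (A.21), the squared stationary term is $O_p\{s^2/(TN)\}=o_p(1/N)$.

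As in Theorem 3.3(3), the estimator $\widehat\delta=\widetilde S(c)/\sum a_tz_t$ then satisfies $\sqrt N(\widehat\delta-\delta)\Rightarrow N(0,1)$. Letting $\epsilon\to0$ sufficiently slowly gives $N/(T-L)\to1$.

*Part 2.* For the upper bound, apply Theorem 3.2(2) with $c_t$ uniform on $t\le\epsilon'T$, for a fixed small $\epsilon'>0$. The squared error is
$$O_p\big(T^{-1}\Lambda^{1-\kappa(1-\epsilon')/\ell+o(1)}\big).$$
Take $\kappa$ close to one and $\epsilon'$ close to zero.

For the lower bound, let $\delta=\rho_T\Lambda^{-\epsilon/2}$. Then $\delta=o(r/T)$, and
$$\sum_t\frac{\delta^2}{\omega_t(\kappa)}\le\Lambda^{(\kappa-1)/\ell-\epsilon+o(1)}\to0$$
for $\kappa>1$ close enough to one. An estimator with error $O_p(\rho_T\Lambda^{-\epsilon})$ would give a consistent test of zero against this $\delta$, contradicting Theorem 3.1. ∎
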